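# Feasible Sets of One Stage Stochastic Programs with Complementarity Constraints under Uniform Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what an error bound that is uniform in the probability measure forces on the feasible set of a stochastic program with $n$ variables and $m$ continuously differentiable complementarity constraints. For nondegenerate noise, such a bound implies the standard no nonzero abnormal multiplier constraint qualification. We prove that, under this qualification, the feasible set has dimension exactly $n-m$ at every point, admits a Lipschitz selection through every point, and moves at most linearly under continuous perturbations that are small only in the supremum norm. All three conclusions fail for general metrically regular equations. When the convex side constraint is inactive, we determine which graphs, which polyhedral hypersurfaces and which closed manifolds of dimension at most three occur as feasible sets. Pointwise forms of the stability estimate and of the lower bound on dimension extend to cone reducible equilibrium constraints.

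**Keywords** SMPEC · Error bound · Metric regularity · Lipschitz selection · Poincaré–Miranda theorem

## 1 Introduction

In a one stage stochastic mathematical program with equilibrium constraints (SMPEC), two vectors of expected values are required to be complementary. Sampling methods for this model were studied by Birbil et al. [1] and by Meng and Xu [2]. Liu, Xu and Lin [3] treated general perturbations of the probability measure. Their analysis of optimal values rests on an error bound, of natural type or of S-type, that holds uniformly over nearby measures. They close by asking for weaker conditions and for an extension to general equilibrium constraints.

Here we ask what those error bounds say about the feasible set itself. For $m$ smooth equations in $n$ unknowns, an error bound that is uniform under shifts makes the solution set a manifold of dimension $n-m$. How much of this survives for $m$ complementarity constraints? Can there be an isolated feasible point when $n>m$? Which singularities can occur?

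For nondegenerate noise, the question reduces to one about the no nonzero abnormal multiplier constraint qualification (NNAMCQ) of Outrata [4] and Ye [5], which characterizes metric regularity [6, Chap. 9]. Metric regularity alone gives no answer: Example 3.1 is a metrically regular map from $\mathbb R^{11}$ to $\mathbb R^7$ with a single zero, which an arbitrarily small continuous perturbation removes. We show that complementarity systems with $C^1$ data are more rigid. Under NNAMCQ the following hold.

- The feasible set changes by $O(\varepsilon)$ in Hausdorff distance under continuous perturbations of size $\varepsilon$ (Theorem 3.1).
- It has dimension $n-m$ everywhere, and an open dense part of it is a $C^1$ manifold (Theorem 3.2).
- Through each feasible point there is a Lipschitz selection, defined for perturbations that are small in the Lipschitz norm (Theorem 3.3).
- If the set is triangulable and avoids the boundary of the convex side constraint, it is a cycle with coefficients $\pm1$ (Theorem 3.4). This leads to exact classifications in three classes of spaces (Theorem 3.5).

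The closest earlier results assume either $n=m$ or a stronger qualification. For square systems, Dontchev and Rockafellar [7] proved that metric regularity implies strong regularity for polyhedral variational inequalities. Ma and Sun [8] extended this to cone reducible sets by showing that a topological index equals $\pm1$; see [9] for earlier uses of degree theory. Theorems 3.2 and 3.3 are underdetermined counterparts of [7] for complementarity constraints. For $n\ge m$, Jongen, Rückmann and Shikhman [10] obtained topological stability under a stronger, Clarke type condition, which excludes the singularities found here. Dontchev's selection theorem [11] requires locally convex solution sets. The usual perturbation theorem for metric regularity requires a small Lipschitz constant, which sample averages of nonsmooth functions need not provide [12].

Section 2 collects the deterministic tools. Section 3 contains the main results, Section 4 applies them to sampling, and Section 5 concludes.

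## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball, $\mathcal B(z,r)=z+r\mathcal B$, $\mathrm{dist_H}$ for the Hausdorff distance and $\mathcal H^d$ for Hausdorff measure. The symbol $\nabla$ denotes the transposed Jacobian. For a closed convex set $S$, the tangent cone, normal cone and projection are $T_S$, $\mathcal N_S$ and $\Pi_S$.

Throughout, $Z\subset\mathbb R^n$ is compact and convex with nonempty interior; otherwise one passes to its affine hull. If $\bar z\in Z$ and $K\subset\operatorname{int}T_Z(\bar z)$ is compact, then $\bar z+r_0K\subset\operatorname{int}Z$ for some $r_0>0$. By convexity,

$$z+rK\subset Z\quad\text{for all }z\in Z\text{ near }\bar z\text{ and }0\le r\le r_0. \tag{1}$$

Let $g,h$ be $C^1$ maps from a neighborhood of $Z$ to $\mathbb R^m$, $m\ge1$. Put $d=n-m$, $\varphi=\min\{g,h\}$ and

$$\mathcal F=\{z\in Z:0\le g(z)\perp h(z)\ge0\}=\{z\in Z:\varphi(z)=0\}.$$

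An equation $e=0$ is included as $0\le e\perp1\ge0$. A function $g_i$ or $h_i$ is *active* at a point if it vanishes there. The index $i$ is *biactive* if both do.

**Definition 2.1** [4, 5] An *abnormal multiplier* at $\bar z\in\mathcal F$ is a pair $(u,v)$ whose entries for inactive functions vanish and which satisfies

$$\nabla g(\bar z)u+\nabla h(\bar z)v\in\mathcal N_Z(\bar z),\qquad u_iv_i=0\ \text{ or }\ \min\{u_i,v_i\}>0\quad(1\le i\le m).$$

The point is *regular* if it has no nonzero abnormal multiplier. The set $\mathcal F$ is regular if all its points are.

Near $\bar z$ we set $(a_i,b_i)=(g_i,h_i)$ if $i$ is biactive. Otherwise $a_i$ and $b_i$ both denote the one active function. Then $\varphi=\min\{a,b\}$ near $\bar z$. Let $A,B$ be the Jacobians of $a,b$ at $\bar z$, with rows $A_i,B_i$. A *pattern* is a system obtained by choosing, for each $i$, one of the requirements

$$(A_iw>0\text{ and }B_iw>0),\qquad A_iw<0,\qquad B_iw<0. \tag{2}$$

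**Lemma 2.1** *The point $\bar z$ is regular if and only if every pattern has a solution $w\in\operatorname{int}T_Z(\bar z)$.*

*Proof* By separation, a pattern has no such solution exactly when a nontrivial nonnegative combination of the forms required to be positive lies in $\mathcal N_Z(\bar z)$. For a biactive index, the three choices give the coefficient sets $\{u_i,v_i\ge0\}$, $\{u_i\le0=v_i\}$ and $\{v_i\le0=u_i\}$. Their union is the set in Definition 2.1. For any other index they give an arbitrary coefficient of the active gradient. □

It follows from the lemma and (1) that feasible points near a regular point are regular. Also, at a regular point any choice of one active gradient for each $i$ is linearly independent, since a dependence would be an abnormal multiplier. In particular $d\ge0$.

We use two classical results.

- *Poincaré–Miranda theorem* [13]. A continuous map $\psi:[-1,1]^m\to\mathbb R^m$ has a zero if $\tau_i\psi_i(\tau)\ge0$ whenever $\tau_i=\pm1$.
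- *P-matrix theorem* [14]. If all principal minors of $M$ are positive, then $0\le x\perp Mx+q\ge0$ has a unique solution for every $q$, and it is Lipschitz in $q$.

**Lemma 2.2** *Let $n\ge m$, and let $c$ be an $Lr$-Lipschitz map from $[-1,1]^m$, or from the unit ball of $\mathbb R^m$, to $\mathbb R^n$. Suppose that $t+\operatorname{im}c$ meets a set $E$ for all $t$ in some ball of radius $\gamma r$. Then $\mathcal H^d(E)\ge c_0r^d$, where $c_0>0$ depends only on $n,L,\gamma$.*

*Proof* Cover $E$ by balls $E_j$ of radii $0<\delta_j\le r$. The image of $c$ is covered by $C(r/\delta_j)^m$ balls of radius $\delta_j$. Hence the Minkowski difference $E_j-\operatorname{im}c$ has volume at most $C'r^m\delta_j^d$. These differences cover a ball of radius $\gamma r$, which bounds $\sum_j\delta_j^d$ below by a constant multiple of $r^d$. □

## 3 Structure of the Feasible Set

For a probability measure $Q$, let $f_Q,g_Q,h_Q$ be the expectations of $f(z,\xi),G(z,\xi),H(z,\xi)$. We consider only measures for which these are finite and continuous on $Z$. The model of [3] is

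$$\min f_Q(z)\quad\text{s.t.}\quad z\in Z,\quad 0\le g_Q(z)\perp h_Q(z)\ge0.$$

Its feasible set, optimal value and solution set are $\mathcal F(Q)$, $\vartheta(Q)$ and $S_{opt}(Q)$. Neighborhoods of measures refer to the pseudometric

$$\mathscr D(Q,Q')=\max_{z\in Z}\|(f_Q,g_Q,h_Q)(z)-(f_{Q'},g_{Q'},h_{Q'})(z)\|_\infty .$$

We fix $P$ such that $g=g_P$ and $h=h_P$ are $C^1$ near $Z$ and $\mathcal F=\mathcal F(P)\ne\emptyset$.

**Assumption 3.1** (natural type bound) *There are $\beta,\delta>0$ such that, for all $Q$ near $P$ and all $z\in Z$ with $\operatorname{dist}(z,\mathcal F)\le\delta$,*
$$\operatorname{dist}(z,\mathcal F(Q))\le\beta\|\min\{g_Q(z),h_Q(z)\}\|.$$

**Assumption 3.2** (S-type bound) *The same holds with the residual $\|(-g_Q,-h_Q,g_Q\circ h_Q)_+(z)\|$, where $\circ$ is the componentwise product.*

In [3] the bounds are imposed near $\mathcal F(Q)$ rather than near $\mathcal F(P)$. The two versions are equivalent when $\mathcal F(\cdot)$ is Hausdorff continuous at $P$. That continuity is used in the proof of [3, Proposition 3.1], and our version implies it.

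**Assumption 3.3** (nondegenerate noise) *The maps $G,H$ are $C^1$ in $z$, and $f,G,H,\nabla_zG,\nabla_zH$ are dominated near $Z$ by a $P$-integrable function. For each $z\in\mathcal F$, the law of $(G,H)(z,\xi)$ under $P$ is not concentrated on an affine hyperplane.*

The basic example is the *additive model* of $(g,h)$, in which $f=0$, $(G,H)(z,\xi)=(g,h)(z)+\xi$ and $P$ is standard Gaussian on $\mathbb R^{2m}$. Part (i) below adapts the known link between error bounds and NNAMCQ to perturbations of the measure.

**Proposition 3.1** *Let Assumption 3.3 hold.*

(i) *Under Assumption 3.1, $\mathcal F$ is regular.*

(ii) *Under Assumption 3.2, $\mathcal F$ is regular and no feasible point has a biactive index.*

*Proof* Fix $\bar z\in\mathcal F$. As $\chi$ ranges over bounded functions of mean zero, the vectors $\mathbb E_P[\chi(\xi)(G,H)(\bar z,\xi)]$ span $\mathbb R^{2m}$. Indeed, a linear form annihilating them all is almost surely constant on $(G,H)(\bar z,\xi)$. For suitable $\chi_1,\dots,\chi_{2m}$ and small $t$, the measures $Q_t=(1+\sum_jt_j\chi_j)P$ therefore satisfy

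$$(g_{Q_t},h_{Q_t})(z)=(g,h)(z)+R(z)t,$$

where $R$ is $C^1$ and $R(\bar z)$ is invertible. Moreover $\mathscr D(Q_t,P)=O(\|t\|)$.

Part (i). Fix a pattern. Put $\sigma_i=1$ for the first choice in (2) and $\sigma_i=-1$ otherwise. For biactive $i$, put $q_i=1$ for the second choice and $p_i=1$ for the third. All other entries of $p,q$ are zero. Choose $t$ with

$$R(\bar z)t=\sqrt\varepsilon\,(p,q)-\varepsilon(\sigma,\sigma).$$

The natural residual at $\bar z$ is $-\varepsilon\sigma$, so there are bounded $w_\varepsilon$ with $\bar z+\varepsilon w_\varepsilon\in\mathcal F(Q_t)$. Let $w\in T_Z(\bar z)$ be a cluster point as $\varepsilon\downarrow0$, and expand the constraints at $\bar z$ up to $o(\varepsilon)$.

If $\sigma_i=1$, nonnegativity gives $A_iw,B_iw\ge1$. If $\sigma_i=-1$, the member of the pair $g_{Q_t,i},h_{Q_t,i}$ that is not named in the pattern stays positive. The named one must then vanish, so its derivative along $w$ is $-1$. Thus $w$ solves the pattern, and so do nearby points of $\operatorname{int}T_Z(\bar z)$.

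Part (ii). On bounded sets the S-type residual is at most a constant times the natural residual, so Part (i) applies. If $i$ is biactive, choose $t$ that raises $g_i(\bar z)$ and $h_i(\bar z)$ by $\varepsilon$ and changes no other value at $\bar z$. The S-type residual is $\varepsilon^2$. By Lipschitz continuity, however, $\operatorname{dist}(\bar z,\mathcal F(Q_t))\ge\varepsilon/L$ for a fixed $L$. This contradicts Assumption 3.2. □

### 3.1 Stability under Continuous Perturbations

Each requirement in (2) is convex in $w$. Solutions of $2^m$ patterns can therefore be interpolated to a cube that crosses the feasible set. Write $\varphi^{p,q}=\min\{g+p,h+q\}$.

**Lemma 3.1** *Let $\bar z$ be regular. There are $\kappa,\gamma,r_0>0$ with the following property. For $z\in Z\cap\mathcal B(\bar z,r_0)$, $\|(p,q)\|\le r_0$ and $0<r\le r_0$, there is an $m\kappa r$-Lipschitz map $c:[-1,1]^m\to\mathcal B(z,\kappa r)$ such that $\operatorname{im}c+\gamma r\mathcal B\subset Z$ and*

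$$\tau_i\big(\varphi_i^{p,q}(c(\tau))-\varphi_i^{p,q}(z)\big)\ge r\quad\text{whenever }\tau_i=\pm1. \tag{3}$$

*Proof* For every pattern choose a solution in $\operatorname{int}T_Z(\bar z)$, scaled so that its inequalities hold with margin greater than $1$. Let $\kappa$ bound the norms of these finitely many vectors. For small $r_0$, the margins persist for gradients evaluated anywhere in $\mathcal B(\bar z,(1+\kappa)r_0)$. On this ball the functions inactive at $\bar z$ do not attain the minimum in $\varphi^{p,q}$.

For each $i$, let $k_i$ be one of $g_i+p_i$, $h_i+q_i$ that attains the minimum at $z$. For $\sigma\in\{\pm1\}^m$, let $w_\sigma$ be the chosen solution of the pattern that increases $a_i$ and $b_i$ when $\sigma_i=1$, and decreases $k_i$ when $\sigma_i=-1$. Define

$$c(\tau)=z+r\sum_\sigma\Big(\prod_{i=1}^m\frac{1+\sigma_i\tau_i}2\Big)w_\sigma .$$

On the face $\tau_i=1$, the sum is a convex combination of vectors with $\sigma_i=1$. Both $a_i$ and $b_i$ increase by at least $r$, and so does $\varphi_i^{p,q}$. On the opposite face $k_i$ decreases by at least $r$, and so does $\varphi_i^{p,q}$. This proves (3). Each partial derivative of $c$ has norm at most $\kappa r$. The inclusion in $Z$ follows from (1), applied to a small neighborhood of the convex hull of the chosen vectors. □

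**Theorem 3.1** *Let $\mathcal F$ be regular. There are $\kappa,\varepsilon_0>0$ such that the following hold.*

(i) *If $\tilde g,\tilde h$ are continuous on $Z$ and $\varepsilon=\max_Z\|(\tilde g-g,\tilde h-h)\|_\infty\le\varepsilon_0$, then their feasible set $\tilde{\mathcal F}$ is nonempty and $\mathrm{dist_H}(\tilde{\mathcal F},\mathcal F)\le\kappa\varepsilon$.*

(ii) *If $f_P$ is $L$-Lipschitz on $Z$ and $\mathscr D(Q,P)\le\varepsilon_0$, then $S_{opt}(Q)\neq\emptyset$ and*
$$|\vartheta(Q)-\vartheta(P)|\le(1+L\kappa)\mathscr D(Q,P).$$
*Moreover, $S_{opt}$ is upper semi-continuous at $P$.*

*Proof* Part (i). By compactness, Lemma 3.1 holds with common constants for all $z\in Z$ near $\mathcal F$. We may assume $\varepsilon>0$. Each component of $\tilde\varphi=\min\{\tilde g,\tilde h\}$ is within $\varepsilon$ of the corresponding component of $\varphi$.

For $z\in\mathcal F$, take the cube with $r=\varepsilon$ and $p=q=0$. By (3), the Poincaré–Miranda theorem applies to $\tilde\varphi\circ c$, so $\operatorname{dist}(z,\tilde{\mathcal F})\le\kappa\varepsilon$. For $z\in\tilde{\mathcal F}$ we have $\|\varphi(z)\|_\infty\le\varepsilon$, so $z$ is near $\mathcal F$ if $\varepsilon_0$ is small. The same argument applied to $\varphi\circ c$ gives $\operatorname{dist}(z,\mathcal F)\le\kappa\varepsilon$.

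Part (ii). The sets $\mathcal F(Q)$ are nonempty and compact, and Part (i) gives the estimate. As $Q\to P$, any cluster point of minimizers is feasible for $P$ and has value $\vartheta(P)$. □

Thus the conclusions of [3, Theorem 3.1] hold under a qualification at $P$ alone, and the integrands need not be differentiable or Lipschitz.

**Corollary 3.1** *If $\mathcal F$ is regular, the additive model of $(g,h)$ satisfies Assumptions 3.1 and 3.3. If there are no biactive indices, it also satisfies Assumption 3.2.*

*Proof* Assumption 3.3 is immediate. A measure acts on the constraints through its mean $(p,q)$. For Assumption 3.1, apply Lemma 3.1 with $r=\|\varphi^{p,q}(z)\|_\infty$, and then the Poincaré–Miranda theorem. Without biactive indices, the larger of $g_i+p_i$ and $h_i+q_i$ is bounded below by a positive constant near $\mathcal F$. The natural residual is then at most a constant times the S-type residual. □

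### 3.2 Dimension and Lipschitz Selections

The next lemma is the square case, and is essentially contained in [7].

**Lemma 3.2** *Let $\bar z$ be regular, and suppose that the active gradients span a space $Y$ of dimension $m$.*

(i) *For all $(p,q)$, the system $\min\{Ay+p,By+q\}=0$ has a unique solution $y=\Lambda(p,q)$ in $Y$. The map $\Lambda$ is Lipschitz and positively homogeneous.*

(ii) *The map $z\mapsto(\Pi_{Y^\perp}(z-\bar z),\varphi(z))$ is a bi-Lipschitz homeomorphism between neighborhoods of $\bar z$ and $0$.*

*Proof* Part (i). Let $\theta\in[0,1]^m$ have at most one entry outside $\{0,1\}$. The rows $(1-\theta_i)A_i+\theta_iB_i$ are independent. Otherwise a dependence, normalized to have a nonnegative coefficient at the exceptional index, would give an abnormal multiplier. Their determinant on $Y$ therefore has constant sign along the edges of $[0,1]^m$. Its values at the vertices, divided by its value at $0$, are the principal minors of $M=B(A|_Y)^{-1}$. Substitute $x=Ay+p$ and apply the P-matrix theorem. Homogeneity follows from uniqueness.

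Part (ii). The remainder $\rho(w)=(a,b)(\bar z+w)-(Aw,Bw)$ has arbitrarily small Lipschitz constant near $0$. For small $x\in Y^\perp$ and $y\in Y$, the equation $\varphi(\bar z+x+y)=t$ is equivalent to

$$y=\Lambda\big(\rho(x+y)-(t,t)\big).$$

The contraction principle gives a locally unique solution, Lipschitz in $(x,t)$. □

**Theorem 3.2** *Let $\bar z$ be regular. There are an open neighborhood $U$ of $\bar z$ and constants $C,r_1>0$ such that the following hold.*

(i) *For $z\in\mathcal F\cap U$ and $0<r\le r_1$,*
$$C^{-1}r^{n-m}\le\mathcal H^{n-m}(\mathcal F\cap\mathcal B(z,r))\le Cr^{n-m}.$$
*In particular, $\bar z$ is not isolated in $\mathcal F$ if $n>m$.*

(ii) *There is an open dense subset $\mathcal F^\circ$ of $\mathcal F\cap U$, contained in $\operatorname{int}Z$, at whose points Lemma 3.2 applies. It is a $C^1$ manifold of dimension $n-m$.*

*Proof* Take $U$ so small that all its feasible points are regular and Lemma 3.1 applies on it.

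Part (i). Near $\bar z$, the set $\mathcal F$ lies in the union of the sets $\{k=0\}$, where $k_i\in\{a_i,b_i\}$ for each $i$. These are $C^1$ manifolds of dimension $d$, which gives the upper bound.

For the lower bound, take the cube at $z$ with $p=q=0$. Decrease $\gamma$ so that $\gamma$ times the Lipschitz constant of $\varphi$ is at most $1$. For every $t\in\gamma r\mathcal B$, the map $\varphi(c(\cdot)+t)$ satisfies the Poincaré–Miranda conditions. Hence $t+\operatorname{im}c$ meets $\mathcal F\cap\mathcal B(z,(\kappa+\gamma)r)$. Apply Lemma 2.2 and rescale $r$.

Part (ii). Let $\mathcal F^\circ$ consist of the points of $\mathcal F\cap U\cap\operatorname{int}Z$ near which the collection of active functions is constant on $\mathcal F$. This set is relatively open. The cubes lie in $\operatorname{int}Z$, so interior feasible points are dense in $\mathcal F\cap U$. In any relatively open set of such points, one with the fewest active functions belongs to $\mathcal F^\circ$. Hence $\mathcal F^\circ$ is dense.

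Let the active gradients at $z\in\mathcal F^\circ$ have rank $l$. Regularity gives $l\ge m$. All active functions vanish on $\mathcal F$ near $z$, so $\mathcal F$ lies locally in a $C^1$ manifold of dimension $n-l$. Part (i) forces $l=m$.

By Lemma 3.2(ii), $\mathcal F$ is locally a graph over an open subset of $Y^\perp$. It is contained in $\{a=0\}$, which is a $C^1$ graph over $Y^\perp$. The two graphs therefore coincide near $z$. □

**Theorem 3.3** *Let $\bar z$ be regular. There are $\varepsilon,L>0$ with the following property. For the measures $Q$ such that $(g_Q-g,h_Q-h)$ has supremum norm and Lipschitz constant at most $\varepsilon$ on $Z$, one can select $z(Q)\in\mathcal F(Q)$ so that*

$$z(P)=\bar z,\qquad\|z(Q)-z(Q')\|\le L\,\mathscr D(Q,Q').$$

*Proof* Let $T=T_Z(\bar z)$. By Lemma 2.1, the linearized system

$$\min\{Aw,Bw\}=0,\qquad w\in T\cap\mathcal B,$$

is regular at $0$. By Theorem 3.2(ii), it has a solution $\bar w\in\operatorname{int}T$ at which Lemma 3.2 applies. Fix a closed ball $K\subset\operatorname{int}T$ centered at $\bar w$. Since the data are linear, Lemma 3.2(i) gives $\eta>0$ and a Lipschitz, positively homogeneous map $\Lambda$ such that $\bar w+\Lambda(p,q)$ lies in $K$ and solves

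$$\min\{Aw+p,Bw+q\}=0 \tag{4}$$

whenever $\|(p,q)\|\le\eta$. By homogeneity,

$$s(p,q)=\eta^{-1}\|(p,q)\|\,\bar w+\Lambda(p,q)$$

solves (4) for all $(p,q)$. The map $s$ is Lipschitz, say with constant $\ell$, and $s(0)=0$. Also $s(p,q)\in\eta^{-1}\|(p,q)\|K$. Hence $\bar z+s(p,q)\in Z$ for small $(p,q)$, by (1).

Form $a_Q,b_Q$ from $g_Q,h_Q$ with the same choice of components as for $a,b$. On $E=(Z-\bar z)\cap\delta\mathcal B$ put

$$\rho_Q(w)=(a_Q,b_Q)(\bar z+w)-(Aw,Bw).$$

Choose $\delta$, and then $\varepsilon$, so small that $\rho_Q$ has Lipschitz constant at most $1/(2\ell)$, that $\|\rho_Q(0)\|\le\delta/(2\ell)$, and that the inactive functions stay positive. For small $\delta$, the map $s\circ\rho_Q$ sends $E$ to itself and is a contraction with constant $1/2$. By (4), its fixed point $w_Q$ gives $z(Q)=\bar z+w_Q\in\mathcal F(Q)$. Finally, $w_P=0$ and

$$\|w_Q-w_{Q'}\|\le2\ell\max_E\|\rho_Q-\rho_{Q'}\|\le2\ell\sqrt{2m}\,\mathscr D(Q,Q').\qquad\square$$

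None of Theorems 3.1–3.3 follows from metric regularity alone.

**Example 3.1** Consider the classical cone over the Hopf fibration (cf. [15, Sect. 11]),

$$\eta:\mathbb C^2\to\mathbb R\times\mathbb C,\qquad\eta(z)=\big(|z_1|^2-|z_2|^2,\ 2z_1\overline{z_2}\big)/\|z\|,\qquad\eta(0)=0.$$

It is Lipschitz and preserves norms. If $y$ makes an angle $\alpha$ with $\eta(z)$, then $y$ has a preimage at angle $\alpha/2$ from $z$. Hence $\operatorname{dist}(z,\eta^{-1}(y))\le\|\eta(z)-y\|$ for all $z,y$.

The composition $\Phi:\mathbb R^{11}\to\mathbb R^7$ of four maps of the form $\eta\times\mathrm{id}$ inherits these properties. Its zero set is one point. Its restriction $S^{10}\to S^6$ is null-homotopic, because $\pi_{10}(S^6)=0$ [16]. Consequently $\Phi$ has no continuous right inverse near $0$. Also, $\Phi$ can be redefined inside $\varepsilon\mathcal B$ with values in $\varepsilon S^6$. This is a continuous perturbation of size at most $2\varepsilon$ with no zero.

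### 3.3 Topological Types

A simplicial complex is *pure* if all its maximal simplices have the same dimension. A smooth manifold is *stably parallelizable* if its tangent bundle becomes trivial after a trivial bundle is added.

**Theorem 3.4** *Let $\mathcal F\subset\operatorname{int}Z$ be regular and homeomorphic to a finite simplicial complex $X$. Then $X$ is pure of dimension $d$, and its $d$-simplices can be oriented so that their sum is an integral cycle. This cycle is the image of the fundamental class of a closed stably parallelizable $d$-manifold under a continuous map to $X$.*

*Proof* Identify $X$ with $\mathcal F$. The interior of a maximal simplex is open in $\mathcal F$, so it meets the manifold part from Theorem 3.2(ii). By invariance of domain, the simplex has dimension $d$.

Since $\mathcal F$ is a compact polyhedron up to homeomorphism, there is a retraction $\pi:U\to\mathcal F$ of an open set $U\subset\operatorname{int}Z$. Let $\omega$ generate $H^m(\mathbb R^m,\mathbb R^m\setminus0)$. Duality with Borel–Moore homology [17, Chap. IX] gives an isomorphism

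$$H^m(U,U\setminus\mathcal F)\cong H_d^{BM}(\mathcal F)=H_d(X),$$

compatible with restriction to open subsets. Let $\zeta$ be the simplicial cycle dual to $\varphi^*\omega$. At some interior point of each $d$-simplex, Lemma 3.2(ii) gives a product chart in which $\varphi$ is the projection onto $\mathbb R^m$. There $\varphi^*\omega$ restricts to a generator. Hence every coefficient of $\zeta$ is $\pm1$.

Choose a smooth map $\tilde\varphi$ that has $0$ as a regular value and is close to $\varphi$ on $Z$. If it is close enough, the zeros in $Z$ of the linear homotopy from $\varphi$ to $\tilde\varphi$ lie in a compact subset of $U$. Then $M=\tilde\varphi^{-1}(0)\cap U$ is a closed manifold with trivial normal bundle. The two pullbacks of $\omega$ agree in $H^m_c(U)\cong H_d(U)$. Thus $[M]=\zeta$ in $H_d(U)$, and $\pi_*[M]=\zeta$. □

When $d\ge1$, such a set is therefore never contractible, and each $(d-1)$-simplex lies in an even number of $d$-simplices. The last assertion of the theorem is an additional restriction. It excludes $\mathbb{CP}^2$: by Wu's formula, squares of two-dimensional mod 2 classes vanish on a closed stably parallelizable $4$-manifold.

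For the converse we use interfaces between two families of cells.

**Lemma 3.3** *Let $W$ be $\mathbb R^N$ or a regular level set $\{e=0\}$ of a smooth function. Let $\psi_\sigma$ be finitely many smooth functions on $\mathbb R^N$, each colored black or white, and put*
$$C_\sigma=\{x\in W:\psi_\sigma(x)=\max_\tau\psi_\tau(x)\}.$$
*Suppose that for each $\sigma$ and each $x\in C_\sigma$ there is $w\in T_xW$ such that*

$$\nabla(\psi_\sigma-\psi_\tau)(x)^Tw>0\quad\text{for all }\tau\ne\sigma\text{ with }x\in C_\tau. \tag{5}$$

*If the set $X$ of points lying in cells of both colors is nonempty and compact, it is homeomorphic to a regular feasible set in the interior of a ball $Z$.*

*Proof* List the black functions as $\psi_1,\dots,\psi_k$. Introduce variables $y_j$ and constraints

$$y_1-\psi_1(x)=0,\qquad0\le y_j-y_{j-1}\perp y_j-\psi_j(x)\ge0\quad(2\le j\le k).$$

They say that $y_j=\max_{i\le j}\psi_i(x)$. Do the same for the white functions $\psi_1',\dots,\psi_l'$, with variables $y_j'$. Add the equations $y_k-y_l'=0$ and, if present, $e=0$. The solution set is a continuous graph over $X$. Take a ball $Z$ containing it in its interior.

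Consider an abnormal multiplier. Let $u_j,v_j$ be its entries for the black constraints, with $u_1=0$, and let $\lambda,\mu$ be those for the last two equations. The $y$-components give

$$u_j+v_j=u_{j+1}\quad(j<k),\qquad u_k+v_k=-\lambda.$$

Since $u_jv_j\ge0$, descending induction shows that every $u_j,v_j$ is a nonnegative multiple of $-\lambda$. Moreover $\sum_jv_j=-\lambda$, and $v_j\ne0$ only if $\psi_j(x)=y_k$. The same holds for the white entries, with $\lambda$ in place of $-\lambda$.

If $\lambda=0$, all these entries vanish, and then $\mu=0$. Otherwise we may assume $\lambda>0$, by symmetry. The black entries are then nonpositive, so Definition 2.1 forces $u_jv_j=0$. Consequently exactly one of the $v_j$, say $v_\sigma$, is nonzero. The $x$-component becomes

$$\sum_jv_j'\,\nabla(\psi_\sigma-\psi_j')(x)+\mu\nabla e(x)=0,\qquad v_j'\ge0,\quad\sum_jv_j'=\lambda.$$

Only cells containing $x$ contribute, so this contradicts (5). □

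Call a nonempty space *realizable* if it is homeomorphic to a set $\mathcal F(P)\subset\operatorname{int}Z$ for a model satisfying Assumptions 3.1 and 3.3. Define *S-realizable* in the same way with Assumptions 3.2 and 3.3.

**Theorem 3.5** *The following hold for nonempty spaces.*

(i) *A finite graph with at least one edge is realizable if and only if every vertex has positive even degree.*

(ii) *A finite geometric simplicial complex of dimension $d\ge1$ in $\mathbb R^{d+1}$ is realizable if and only if it is pure and each $(d-1)$-simplex lies in an even number of $d$-simplices. Affine data suffice.*

(iii) *A space is S-realizable if and only if it is homeomorphic to a closed stably parallelizable manifold.*

(iv) *A closed manifold of dimension at most three is realizable if and only if it is orientable.*

(v) *Every finite complex of dimension $d$ embeds in a realizable complex of dimension $d$.*

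*Proof* Necessity in (i), (ii) and (iv) follows from Proposition 3.1 and Theorem 3.4. For sufficiency, Corollary 3.1 reduces the task to constructing regular deterministic systems.

Part (i). Orient the edges along an Euler tour of each component. At every vertex choose a cyclic order in which incoming and outgoing edges alternate. These orders define an embedding in a closed oriented surface $W$. The boundary walk of a face traverses all its edges forward or all backward. Color the faces accordingly; the two sides of each edge then have different colors. Triangulate $W$ with the graph as a subcomplex. The graph is the interface between black and white triangles.

Make the triangles equilateral and give $W$ the induced Riemann surface structure. Every point $x$ has a centered chart in which the triangles containing $x$ are equal sectors. In this chart let $\psi_\sigma^x$ be the scalar product with the unit bisector of $\sigma$. Put $\psi^x_\sigma=0$ if $x$ is interior to $\sigma$, and $\psi_\sigma^x=-1$ if $x\notin\sigma$. Near $x$, the function $\psi_\sigma^x$ is maximal exactly on $\sigma$, and (5) holds for every direction pointing strictly into $\sigma$.

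Glue these functions by one smooth partition of unity. The cells are the triangles. Condition (5) is preserved, because on $\sigma\cap\tau$ the derivatives of the cutoffs multiply differences that vanish. Embed $W$ in $\mathbb R^3$ as a regular level set, extend the functions smoothly, and apply Lemma 3.3.

Part (ii). Let $\ell_j=0$ be the hyperplanes spanned by the $d$-simplices. For each closed full-dimensional cell $\sigma$ of their arrangement, let $\psi_\sigma$ be the affine function equal to $\sum_j|\ell_j|$ on $\sigma$. Then $C_\sigma=\sigma$, and a direction toward an interior point of $\sigma$ satisfies (5).

The complex is a mod 2 cycle, so we can color the cells by its mod 2 winding number. This number is locally constant off the complex and changes across each $d$-simplex. By purity, the interface is exactly the complex. Apply Lemma 3.3 with $W=\mathbb R^{d+1}$.

Part (iii). For an S-realizable set, Proposition 3.1(ii) shows that $\varphi$ is a $C^1$ submersion near $\mathcal F$. Hence $\mathcal F$ is a closed $C^1$ manifold with trivial normal bundle, and a compatible smooth structure is stably parallelizable.

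Conversely, embed such a manifold $M$ in some $\mathbb R^N$ with trivial normal bundle. Choose a smooth map $e$ on $\mathbb R^N$ that, on a tubular neighborhood $V$, is a submersion with zero set $M$. Choose a smooth function $\chi$ that is positive on $M$ and negative outside $V$. The system $e(x)=0$, $0\le y\perp\chi(x)\ge0$ has feasible set $M\times\{0\}$, independent active gradients and no biactive index.

Part (iv). Closed orientable manifolds of dimension at most three are smoothable and stably parallelizable, so the construction in Part (iii) applies.

Part (v). Consider

$$0\le t_j-s_{jl}\perp t_j+s_{jl}\ge0\quad(0\le j\le d,\ 1\le l\le k),\qquad\sum_jt_j=1.$$

Its feasible set is the join of $d+1$ sets of $2^k$ points. For large $k$ this join contains the barycentric subdivision of the given complex, with vertices grouped by the dimension of the corresponding simplex.

For an abnormal multiplier, the $s$-components give $u_{jl}=v_{jl}$. These entries are therefore nonnegative, and they vanish if $t_j>0$. The $t$-components give $2\sum_lu_{jl}+\lambda=0$ for every $j$, where $\lambda$ belongs to the last equation. Some $t_j$ is positive, so $\lambda=0$ and all entries vanish. □

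### 3.4 General Equilibrium Constraints

A closed convex set $S\subset\mathbb R^m$ is *$C^2$-cone reducible* at $\bar x$ if a local $C^2$ diffeomorphism $\Theta$ with $\Theta(\bar x)=0$ identifies it with a closed convex cone near $0$. Polyhedra, second order cones and semidefinite cones are reducible at every point; see [18, Sect. 3.4.4] for the notion. Let $\Gamma$ be the graph of $\mathcal N_S$, let $\Psi=(g,-h)$, and put

$$\mathcal F_S=\{z\in Z:0\in h(z)+\mathcal N_S(g(z))\}=Z\cap\Psi^{-1}(\Gamma).$$

With $\mathcal N_\Gamma$ denoting the limiting normal cone, NNAMCQ at $\bar z$ reads

$$\lambda\in\mathcal N_\Gamma(\Psi(\bar z)),\quad-\nabla\Psi(\bar z)\lambda\in\mathcal N_Z(\bar z)\quad\Longrightarrow\quad\lambda=0. \tag{6}$$

**Theorem 3.6** *Let $n\ge m$, let $\bar z\in\mathcal F_S$ satisfy (6), and let $S$ be $C^2$-cone reducible at $g(\bar z)$. There are $\kappa,c_0>0$, depending on $\bar z$, such that the following hold for all small $r>0$.*

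(i) *Every continuous perturbation of $(g,h)$ of supremum norm at most $r$ has a feasible point in $\mathcal B(\bar z,\kappa r)$.*

(ii) *$\mathcal H^{n-m}(\mathcal F_S\cap\mathcal B(\bar z,r))\ge c_0r^{n-m}$.*

*Proof* Step 1. As in the square case [8], we start from the cone reduction. If $K$ is the reduced cone and $K^\circ$ its polar, then locally

$$\nu\in\mathcal N_S(x)\iff\Theta(x)\in\mathcal N_{K^\circ}\big(\nabla\Theta(x)^{-1}\nu\big).$$

This $C^1$ change of coordinates in $\mathbb R^{2m}$ preserves (6) and the assertions. After a translation and a change of notation, the system is $a(z)\in\mathcal N_S(b(z))$, where $S$ is closed and convex, $0\in S$ and $a(\bar z)=b(\bar z)=0$. Let $A,B$ be the Jacobians of $a,b$ at $\bar z$, and let $T=T_Z(\bar z)$.

Step 2. There is a constant $C$ such that, for all $x\in S$ near $0$ and all $y\in\mathbb R^m$, some $w\in T$ satisfies

$$\|w\|\le C\|y\|,\qquad Bw\in-y+T_S(x),\qquad Aw\in y+\mathcal N_S(x). \tag{7}$$

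Suppose not. Then there are $x_j\to0$ and unit vectors $y_j$ such that $(-y_j,y_j)$ lies outside the closed convex set $(B,A)(T\cap j\mathcal B)-K_j$, where $K_j=T_S(x_j)\times\mathcal N_S(x_j)$. Separation gives unit vectors $\lambda_j\in K_j^\circ$ with

$$\lambda_j^T(Bw,Aw)\ge-\sqrt2/j\qquad(w\in T\cap\mathcal B).$$

The tangent cone to $\Gamma$ at $(x_j,0)$ lies in $K_j$, so $\lambda_j$ is a regular normal there. A cluster point of the $\lambda_j$ contradicts (6).

Step 3. Let $0<\alpha\le1/2$ be fixed below. From now on, $C$ denotes constants independent of $\alpha$ and $r$. Take a finite smooth partition of unity $(\rho_j)$ on the unit ball of $\mathbb R^m$, with $\rho_j$ supported within $\alpha^2$ of a point $\hat y_j$ of that ball. For small $r$, let $w_j$ solve (7) for $y_j=r\hat y_j$ and $x_j=\Pi_S(y_j)$. Put

$$w(y)=\sum_j\rho_j(y/r)w_j\in T,\qquad y\in r\mathcal B.$$

We claim the following for small $\alpha$. If $\tilde a,\tilde b$ are continuous on $r\mathcal B$ and lie within $\alpha^3r$ of $\alpha Aw$ and $\alpha Bw$ respectively, then $\tilde a(y)\in\mathcal N_S(\tilde b(y))$ for some $y$.

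Otherwise $R=\tilde b-\Pi_S(\tilde b+\tilde a)$ has no zero. Brouwer's theorem for $rR/\|R\|$ gives $y$ with $\|y\|=r$ and $R(y)=\tau y$, $\tau>0$. At this point,

$$x':=\tilde b-\tau y=\Pi_S(\tilde b+\tilde a),\qquad\|x'\|\le Cr,\qquad\tilde a+\tau y\in\mathcal N_S(x').$$

Let $x=\Pi_S(y)$ and $\mu=y-x$. For each index with $\rho_j(y/r)>0$, the vectors $y_j$, $x_j$ and $\mu_j=y_j-x_j$ are within $\alpha^2r$ of $y$, $x$ and $\mu$.

Write $Aw_j=y_j+k_j$ with $k_j\in\mathcal N_S(x_j)$. Then $k_j^T(x-x')\ge k_j^T(x-x_j)\ge-C\alpha^2r^2$. Inserting this into $(\tilde a+\tau y)^T(x-x')\le0$ gives $(\alpha+\tau)y^T(x-x')\le C\alpha^3r^2$. Hence

$$y^T(x-x')\le C\alpha^2r^2. \tag{8}$$

On the other hand, $0\in S$ implies $y^Tx\ge\|x\|^2$ and $\mu_j^Ty_j\ge\|\mu_j\|^2$. By (7), $\mu_j^TBw_j\le-\|\mu_j\|^2$, so $\mu^TBw(y)\le-\|\mu\|^2+C\alpha^2r^2$. Using $\|x\|^2+\|\mu\|^2\ge r^2/2$, we obtain

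$$y^T(x-x')\ge\|x\|^2+\alpha\|\mu\|^2-C\alpha r\|x\|-C\alpha^3r^2\ge(\alpha/2-C\alpha^2)r^2.$$

This contradicts (8) for small $\alpha$. Fix such an $\alpha$.

Step 4. Let $c(y)=\Pi_Z(\bar z+\alpha w(y))$. Its Lipschitz constant on $r\mathcal B$ is bounded independently of $r$. Since $w(y)\in T$, we have $c(y)=\bar z+\alpha w(y)+o(r)$ uniformly in $y$.

Fix a closed ball $K_0\subset\operatorname{int}T$ and a small $\gamma>0$. For $t\in\gamma rK_0$ and small $r$, the points $c(y)+t$ lie in $Z$ by (1). Moreover $(a,b)(c(y)+t)$ is within $\alpha^3r/2$ of $\alpha(A,B)w(y)$. By Step 3, every such translate of $\operatorname{im}c$ contains a feasible point, even after a continuous perturbation of $(a,b)$ of size $\alpha^3r/2$. All these points lie within $Cr$ of $\bar z$. After rescaling $r$, this proves (i), and Lemma 2.2 proves (ii). □

## 4 Empirical Probability Measure

We return to complementarity constraints. Let $Q^N$ be the empirical measure of $N$ independent samples from $P$.

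**Assumption 4.1** *For each component $\theta$ of $(f,G,H)$ and each $z\in Z$, the moment generating function of $\theta(z,\xi)$ is finite near $0$. Also $|\theta(z,\xi)-\theta(z',\xi)|\le L(\xi)\|z-z'\|^\gamma$ on $Z$ for some $\gamma>0$, and the moment generating function of $L(\xi)$ is finite near $0$.*

**Theorem 4.1** *Let $\mathcal F(P)$ be regular.*

(i) *Suppose that Assumption 4.1 holds and that $f_P$ is Lipschitz. For every $\epsilon>0$ there are $C,b>0$ such that, for all large $N$, with probability at least $1-Ce^{-bN}$,*
$$\mathcal F(Q^N)\ne\emptyset,\qquad\mathrm{dist_H}(\mathcal F(Q^N),\mathcal F(P))\le\epsilon,\qquad|\vartheta(Q^N)-\vartheta(P)|\le\epsilon.$$

(ii) *In an additive model with $C^\infty$ data and $\mathcal F(P)\subset\operatorname{int}Z$, this Hausdorff distance is $O(N^{-1/2})$ in probability. Almost surely, $\mathcal F(Q^N)$ is a closed topological manifold for all large $N$.*

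*Proof* Part (i). Under Assumption 4.1, the probability that $\mathscr D(Q^N,P)$ exceeds a fixed positive number decays exponentially in $N$ [19, Theorem 5.1]. Apply Theorem 3.1.

Part (ii). The perturbation is a constant Gaussian shift with covariance $I/N$, so Theorem 3.1 gives the rate. It also gives $\emptyset\ne\mathcal F(Q^N)\subset\operatorname{int}Z$ for all large $N$, almost surely. As in [20], apply Sard's theorem to every subfamily of the $2m$ constraint functions. Almost surely the active gradients are independent at every feasible point, so the active functions can be completed to local coordinates. In those coordinates the feasible set is a product of a Euclidean space with copies of $\{(a,b):\min\{a,b\}=0\}$, which is homeomorphic to $\mathbb R$. □

In the singular models of Theorem 3.5, sampling therefore recovers the feasible set at the usual rate, while almost surely giving the wrong topological type for all large $N$.

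## 5 Conclusions

For nondegenerate noise, the two uniform error bounds have different geometric content. Inside $Z$, the S-type bound permits only stably parallelizable manifolds. The natural type bound permits branching, but still forces the expected dimension, Lipschitz selections and stability under continuous perturbations. These three properties need only NNAMCQ at the true measure.

Two questions remain open. We have not shown that the necessary condition of Theorem 3.4 is sufficient for arbitrary polyhedra, so the classification is limited to the classes in Theorem 3.5. For general cone reducible constraints, we have proved pointwise estimates but no Lipschitz selection.

## References

1. Birbil, S.I., Gürkan, G., Listes, O.: Solving stochastic mathematical programs with complementarity constraints using simulation. Math. Oper. Res. **31**, 739–760 (2006)
2. Meng, F., Xu, H.: Exponential convergence of sample average approximation methods for a class of stochastic mathematical programs with complementarity constraints. J. Comput. Math. **24**, 733–748 (2006)
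3. Liu, Y., Xu, H., Lin, G.-H.: Stability analysis of one stage stochastic mathematical programs with complementarity constraints. J. Optim. Theory Appl. **152**, 537–555 (2012)
4. Outrata, J.V.: Optimality conditions for a class of mathematical programs with equilibrium constraints. Math. Oper. Res. **24**, 627–644 (1999)
5. Ye, J.J.: Constraint qualifications and necessary optimality conditions for optimization problems with variational inequality constraints. SIAM J. Optim. **10**, 943–962 (2000)
6. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
7. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. **6**, 1087–1105 (1996)
8. Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. Preprint (2025)
9. Gowda, M.S., Pang, J.-S.: Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory. Math. Oper. Res. **19**, 831–879 (1994)
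10. Jongen, H.Th., Rückmann, J.-J., Shikhman, V.: On stability of the feasible set of a mathematical problem with complementarity problems. SIAM J. Optim. **20**, 1171–1184 (2009)
11. Dontchev, A.L.: A local selection theorem for metrically regular mappings. J. Convex Anal. **11**, 81–94 (2004)
12. Tian, L., Royset, J.O.: Lipschitzian SLLNs for random functions. arXiv:2607.20411 (2026)
13. Kulpa, W.: The Poincaré–Miranda theorem. Am. Math. Mon. **104**, 545–550 (1997)
14. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
15. Milnor, J.: Singular Points of Complex Hypersurfaces. Princeton University Press, Princeton (1968)
16. Toda, H.: Composition Methods in Homotopy Groups of Spheres. Princeton University Press, Princeton (1962)
17. Iversen, B.: Cohomology of Sheaves. Springer, Berlin (1986)
18. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
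19. Shapiro, A., Xu, H.: Stochastic mathematical programs with equilibrium constraints, modeling and sample average approximation. Optimization **57**, 395–418 (2008)
20. Scholtes, S., Stöhr, M.: How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math. Oper. Res. **26**, 851–863 (2001)
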